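\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Two-Sided Fusion Step Analysis of Consensus-Based Distributed Filtering over Fixed and Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed network, the error covariance of consensus on measurement-based distributed filtering (CMDF) is known to approach the centralized one at least as fast as $q^L$. Here $L$ is the number of fusion steps and $q$ is any number above the second largest eigenvalue modulus $\lambda$ of the weight matrix. This paper determines the true order of the gap. The target is a linear Gaussian system, possibly time-varying, with bounded coefficients, uniformly positive definite process noise and bounded centralized covariance. The network may be directed and random, but is independent of the target and the measurements. First, the gap in filtered covariance is compared with an explicit index of the fusion error. On time average, the gap is always at least a constant multiple of the index. If the conditional mean of the index is at most a sufficiently small $\epsilon$, the expected gap is $O(\epsilon)$ at all times. The constants do not depend on the network, the dimensions or $L$. Next, for time-invariant sensors and i.i.d.\ weight matrices with positive diagonal and irreducible mean, the exact order in $L$ of the largest gap among the nodes is found. On a fixed network where every node senses, the rate is exactly $\lambda^2$. Finally, the leading term is computed in the time-invariant case, and it is shown that, when the sensors overlap, no other processing of the fused measurements improves the order.
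\end{abstract}

\noindent\textbf{Keywords:} Distributed filtering, Consensus, Random networks, Riccati equation

\section{Introduction}
In distributed state estimation, every node of a sensor network tracks a target by combining its own measurements with messages from its neighbors. The benchmark is the centralized Kalman filter, and a basic design question is how much communication is needed to come close to it.

Consensus on measurement-based distributed filtering (CMDF) goes back to Olfati-Saber \cite{olfati}; see also Battistelli {\it et al.} \cite{battistelli}. The nodes average their measurement information $L$ times in each sampling interval and then perform a Kalman update. Qian {\it et al.} \cite{qian} analyzed this algorithm for an observable time-invariant system on a fixed, strongly connected network. For $L$ at least the diameter $d$, they bounded the steady-state covariance gap to the centralized filter by $Mq^L$. The rate $q$ can be taken arbitrarily close to the second largest eigenvalue modulus $\lambda$ of the weight matrix, and $M$ depends on both the system and the network. The same rate was later obtained for periodic systems \cite{periodic}. Lyu {\it et al.} \cite{lyu} studied CMDF under mismatched noise covariances. Yang {\it et al.} \cite{yang} improved the update by using the exact covariance of the fused measurement, and deduced exponential convergence in $L$ from \cite{qian}.

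For random networks, Li {\it et al.} \cite{li} proved upper and lower large deviation bounds for a gossip filter that forwards raw observations. Battilotti {\it et al.} \cite{battilotti} showed that another consensus filter still tends to the centralized performance under link failures.

These results do not say whether $\lambda$ is the correct rate for CMDF, or what replaces it on a random network. A faster rate is to be expected, since small errors in an optimal gain have a second-order cost. This principle is classical, and is used for instance in \cite{mania,tsiamis}. Two difficulties remain, however. A lower bound must exclude cancellation between wrong fusion weights and the wrong Riccati matrix that they produce. Also, on a random network the perturbation is not uniformly small: for every $L$, a node may be cut off for arbitrarily long periods while an unstable target moves on.

This paper overcomes both difficulties. Under Assumptions \ref{as1} and \ref{as2} below, which cover the systems and networks of \cite{qian}, the contributions are the following.
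\begin{enumerate}
\item The gap in filtered covariance is bounded from both sides by one explicit index ({\bf Theorem \ref{thmmain}}). The lower bound holds on time average for every realization of the network. The upper bound holds in expectation at every time, provided that the conditional mean of the index is small. The constants do not depend on the network, and $L\ge d$ is not required.
\item For time-invariant sensors and i.i.d.\ weight matrices with positive diagonal and irreducible mean, the exact order in $L$ of the largest gap is determined for each system and each sensor placement ({\bf Theorem \ref{thmrate}}). On a fixed network the rate is at most $\lambda^2$, with equality if every node senses. Thus the exponent in \cite{qian} is doubled, and in that case it cannot be increased further.
\item For a time-invariant system on a fixed network, the leading term of the gap is given in closed form ({\bf Theorem \ref{thmlead}}). For time-invariant sensors with a connected overlap graph, a lower bound of the same order holds for every estimator based on the fused measurements ({\bf Theorem \ref{thmany}}).
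\end{enumerate}

Section \ref{sec2} sets up the model and the problem. Section \ref{sec3} states the results, Section \ref{sec4} works out three examples, and Section \ref{sec5} concludes. The longer proofs are in the appendices.

\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\rho(\cdot)$ the spectral radius and $(\cdot)^\dagger$ the pseudoinverse. Symmetric matrices are ordered by positive semi-definiteness, and $\one$ is the vector of ones. The relation $a_L\asymp a'_L$ means that each side is at most a constant multiple of the other for all large $L$.

\section{Preliminaries}\label{sec2}
\subsection{Network Model}
There are $N\ge2$ nodes. Fusion step $m\in\{1,\dots,L\}$ of sampling interval $k\ge1$ uses a non-negative, doubly stochastic matrix $\cL_{k,m}$. Its $(i,j)$ entry is positive only if node $i$ hears node $j$ in that step. These matrices may be nonsymmetric and random. Those used up to interval $k$ generate the $\sigma$-field $\cF_k$, and $\cF_0$ is trivial. The network is called \emph{fixed} if all of them equal one deterministic matrix. Put
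$$
w_{ij,k}=N\,[\cL_{k,L}\cdots\cL_{k,1}]_{ij}.
$$
Then $0\le w_{ij,k}\le N$ and $\sum_jw_{ij,k}=N$. Perfect fusion corresponds to $w_{ij,k}=1$.

\subsection{Target System and Sensor Model}
The target and the sensors obey
$$
x_{k+1}=A_kx_k+\omega_k\quad(k\ge0),\qquad y_{j,k}=C_{j,k}x_k+v_{j,k}\quad(k\ge1),
$$
with $x_k\in\mathbb{R}^n$, $y_{j,k}\in\mathbb{R}^{n_j}$ and deterministic coefficients. The vectors $x_0\sim\mathcal N(\hat x_0,\bar P_0)$, $\omega_k\sim\mathcal N(0,Q_k)$ and $v_{j,k}\sim\mathcal N(0,R_{j,k})$ are mutually independent, and $Q_k,R_{j,k}>0$. The sensors are \emph{time-invariant} if $C_{j,k}=C_j$ and $R_{j,k}=R_j$. In that case node $j$ \emph{senses} if $C_j\ne0$.

Stack the blocks $R_{j,k}^{-1/2}C_{j,k}$ into $H_k$ and the blocks $R_{j,k}^{-1/2}y_{j,k}$ into $z_k$. Let
$$
J_{j,k}=C_{j,k}^TR_{j,k}^{-1}C_{j,k},\qquad J_k=\sum_jJ_{j,k}=H_k^TH_k .
$$
The centralized Kalman filter has estimate $\hat x^c_k$, gain $K_k=\bar P_kH_k^T$ and covariances
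$$
P_k=A_{k-1}\bar P_{k-1}A_{k-1}^T+Q_{k-1},\qquad \bar P_k=(P_k^{-1}+J_k)^{-1}.
$$
Its innovation $e_k=z_k-H_kA_{k-1}\hat x^c_{k-1}$ has covariance $\Sigma_k=I+H_kP_kH_k^T$.

\subsection{Some Useful Lemmas}
\begin{lemma}[Bauer--Fike, see \cite{horn}]\label{lmbf}
If $Y$ is real symmetric and $Y'$ is any matrix of the same size, then each eigenvalue of $Y+Y'$ lies within $\|Y'\|$ of an eigenvalue of $Y$.
\end{lemma}

\begin{lemma}\label{lmgrowth}
Let $\cT$ be a linear map on a finite-dimensional normed space, and let $Z\ne0$. Let $\pi$ be the monic polynomial of least degree with $\pi(\cT)Z=0$. Denote by $\varrho$ the largest modulus of a root of $\pi$, and by $\nu$ the largest multiplicity of a root of that modulus. Then $\|\cT^LZ\|\asymp L^{\nu-1}\varrho^L$.
\end{lemma}
\begin{proof}
Over $\mathbb C$, write $Z=\sum_\mu Z_\mu$ with $Z_\mu$ in the generalized eigenspace of the root $\mu$. By equivalence of norms, $\|\cT^LZ\|\asymp\sum_\mu\|\cT^LZ_\mu\|$. If $\mu$ has multiplicity $m$, then $\cT^LZ_\mu=\sum_{l<m}\binom Ll\mu^{L-l}(\cT-\mu)^lZ_\mu$ for $L\ge m$, and $(\cT-\mu)^{m-1}Z_\mu\ne0$. Hence $\|\cT^LZ_\mu\|\asymp L^{m-1}|\mu|^L$.
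\end{proof}

\subsection{Problem Formulation}
Let $\hat x_{i,k}$ be the filtered CMDF estimate of node $i$. Its performance gap is
$$
G_{i,k}=\E\big\{(x_k-\hat x_{i,k})(x_k-\hat x_{i,k})^T\,\big|\,\cF_k\big\}-\bar P_k .
$$
The long-run and worst-time sizes of the gap are
$$
\underline\Delta_i=\liminf_{\tau\to\infty}\frac1\tau\sum_{k=1}^\tau\E\|G_{i,k}\|,\qquad \overline\Delta_i=\sup_k\E\|G_{i,k}\| .
$$
Two problems are considered:
\begin{enumerate}
\item Find a function of the fusion weights and the sensors that determines the gap up to constants independent of the network.
\item Determine the exact order of the gap as $L$ grows.
\end{enumerate}

\section{Main Results}\label{sec3}
The following assumptions are in force throughout.
\begin{assumption}\label{as1}
The family $\{\cL_{k,m}\}$ is independent of the initial state and the noises.
\end{assumption}
\begin{assumption}\label{as2}
There is $b\ge2$ such that $\|A_k\|\le b$, $\|J_k\|\le b$, $Q_k\ge b^{-1}I$ and $P_k\le bI$ for all $k$.
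\end{assumption}
Assumption \ref{as2} does not involve the network. It holds for every collectively detectable time-invariant system with $Q>0$ \cite{anderson}, and so for the systems in \cite{qian}.

\subsection{Algorithm Error Analysis}
In CMDF, node $j$ enters $NJ_{j,k}$ and $NC_{j,k}^TR_{j,k}^{-1}y_{j,k}$ into the $L$ averaging steps. Node $i$ then holds
$$
S_{i,k}=\sum_jw_{ij,k}J_{j,k}=H_k^TW_{i,k}H_k,\qquad \zeta_{i,k}=H_k^TW_{i,k}z_k,
$$
where $W_{i,k}=\diag(w_{i1,k}I_{n_1},\dots,w_{iN,k}I_{n_N})$. Starting from the true prior, $\hat x_{i,0}=\hat x_0$ and $\bar X_{i,0}=\bar P_0$, it computes
$$
\begin{aligned}
X_{i,k}&=A_{k-1}\bar X_{i,k-1}A_{k-1}^T+Q_{k-1},\qquad \bar X_{i,k}=(X_{i,k}^{-1}+S_{i,k})^{-1},\\
\hat x_{i,k}&=\bar X_{i,k}\big(X_{i,k}^{-1}A_{k-1}\hat x_{i,k-1}+\zeta_{i,k}\big).
\end{aligned}
$$
The matrices $X_{i,k}$ and $\bar X_{i,k}$ are in general not the true error covariances. The index $i$ is omitted when a single node is discussed. Define the closed-loop matrix and the gain error by
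$$
F_k=\bar X_kX_k^{-1}A_{k-1},\qquad E_k=\bar X_kH_k^TW_k-K_k .
$$
Let $\Phi_{k,s}=F_k\cdots F_{s+1}$, with $\Phi_{k,k}=I$. The next lemma is the standard orthogonality argument for a filter with a suboptimal gain.

\begin{lemma}\label{lmgap}
For every $k\ge1$, one has $G_k=\sum_{s=1}^k\Phi_{k,s}E_s\Sigma_sE_s^T\Phi_{k,s}^T$.
\end{lemma}
\begin{proof}
Condition on the network, which by Assumption \ref{as1} does not change the law of the state and the measurements. Since $\bar X_kX_k^{-1}=I-\bar X_kS_k$, the difference $\delta_k=\hat x_{i,k}-\hat x^c_k$ satisfies $\delta_k=F_k\delta_{k-1}+E_ke_k$ with $\delta_0=0$. It is a function of $z_1,\dots,z_k$, and so is orthogonal to $x_k-\hat x^c_k$. Thus $G_k$ is the covariance of $\delta_k$. The formula follows because the innovations are white.
\end{proof}

\subsection{Performance Analysis}
The quality of fusion at node $i$ is measured by
\begin{equation}\label{index}
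V_{i,k}=\sum_j(w_{ij,k}-1)^2J_{j,k},\qquad
\phi_{i,k}=\big\|(I+S_{i,k})^{-1}V_{i,k}(I+S_{i,k})^{-1}\big\| .
\end{equation}
The matrix $V_{i,k}$ is a chi-square distance from perfect fusion, in which each sensor counts according to its information. The outer factors in $\phi_{i,k}$ account for the saturation of the gain at large weights. No Riccati equation has to be solved to evaluate \eqref{index}.

\begin{theorem}\label{thmmain}
Under Assumptions \ref{as1} and \ref{as2}, there are constants $\eta,M>0$, depending only on $b$, such that the following hold for every node $i$ and every $L\ge1$.
\begin{enumerate}
\item[(i)] For every realization of the network and every horizon $\tau\ge1$,
$$
\sum_{k=1}^\tau\|G_{i,k}\|\ge\frac1{300\,b^{14}}\sum_{k=1}^\tau\phi_{i,k}.
$$
\item[(ii)] If $0\le\epsilon\le\eta$ and $\E\{\phi_{i,k}\mid\cF_{k-1}\}\le\epsilon$ almost surely for all $k$, then
$$
\E\|G_{i,k}\|\le M\epsilon\qquad\text{for all }k.
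$$
\end{enumerate}
\end{theorem}
See Appendices \ref{Pflower} and \ref{Pfupper} for the proof.

\begin{corollary}\label{coriid}
Let the sensors be time-invariant, and let the products $\cL_{k,L}\cdots\cL_{k,1}$ be i.i.d.\ in $k$. If $\epsilon_i=\E\phi_{i,1}\le\eta$, then
$$
\frac{\epsilon_i}{300\,b^{14}}\le\underline\Delta_i\le\overline\Delta_i\le M\epsilon_i .
$$
\end{corollary}
\begin{proof}
Here $\E\{\phi_{i,k}\mid\cF_{k-1}\}=\epsilon_i$, so both parts of Theorem \ref{thmmain} apply.
\end{proof}

\begin{remark}\label{rempred}
The gap in predicted covariance, whose limit is written $\tilde P_i^{(L)}-P$ in \cite{qian}, equals $A_kG_{i,k}A_k^T$. All upper bounds therefore carry over with a factor $b^2$. The lower bounds carry over when the inverses $A_k^{-1}$ exist and are uniformly bounded. Some such condition is needed, since the predicted gap vanishes when $A_k=0$.
\end{remark}

To express the gap in terms of $L$, suppose that the sensors are time-invariant and that the $\cL_{k,m}$ are i.i.d.\ copies of a matrix $\cL$. Define
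$$
B=\cL-\tfrac1N\one\one^T,\qquad \cT(Y)=\E\{BYB^T\},\qquad Z=\diag(\tr J_{1,1},\dots,\tr J_{N,1}).
$$
The operator $\cT$ is familiar from the mean-square analysis of randomized consensus \cite{boyd,fagnani}. The matrix $Z$ records where the information enters the network.

\begin{theorem}\label{thmrate}
In this setting, suppose that some node senses, that $\cL$ has a positive diagonal almost surely, and that $\E\cL$ is irreducible. Let $\varrho$ and $\nu$ be associated with $(\cT,Z)$ as in Lemma \ref{lmgrowth}. Then $\varrho<1$ and
$$
\max_i\underline\Delta_i\;\asymp\;\max_i\overline\Delta_i\;\asymp\;L^{\nu-1}\varrho^L ,
$$
with constants that may depend on the system and on the law of $\cL$. Moreover, $\varrho\le\rho(\E\{B\otimes B\})$, with equality if every node senses.

In particular, on a fixed network $\varrho\le\lambda^2$, where $\lambda=\rho(B)$. If also every node senses and $\lambda>0$, the order is exactly $L^{2h-2}\lambda^{2L}$, where $h$ is the size of the largest Jordan block of $B$ with an eigenvalue of modulus $\lambda$.
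\end{theorem}
See Appendix \ref{Pfrate} for the proof.

\begin{remark}
On a fixed network the squared upper bound also holds for time-varying sensors. Indeed, $\phi_{i,k}\le\|V_{i,k}\|\le bN^2\|B^L\|^2$, so Theorem \ref{thmmain}(ii) gives $\overline\Delta_i\le MbN^2\|B^L\|^2$ once $bN^2\|B^L\|^2\le\eta$. Under Assumption \ref{as2}, this doubles the exponent for periodic systems in \cite{periodic} as well.
\end{remark}

For a time-invariant system on a fixed network, the leading term can be identified. Time indices are dropped for constant matrices and for limits. Put $F_c=\bar PP^{-1}A$ and
$$
\Lambda(Y)=\sum_{m\ge0}F_c^mY(F_c^T)^m,\qquad
\Gamma_i=\bar PH^T(W_i-I)-\Lambda\big(\bar P(S_i-J)\bar P\big)H^T .
$$
The matrix $\Gamma_i$ is linear in the errors $w_{ij}-1$, and its coefficients involve only the centralized filter.

\begin{theorem}\label{thmlead}
Let the target and the sensors be time-invariant, let the network be fixed, and suppose $\|V_i\|\le\eta$. Then $P_k$, $\bar P_k$ and $G_{i,k}$ converge, and
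$$
\frac{\|V_i\|}{2700\,b^{16}}\le\|G_i\|\le M\|V_i\|,\qquad
\big\|G_i-\Lambda(\Gamma_i\Sigma\Gamma_i^T)\big\|\le M'\|V_i\|^{3/2},
$$
where $M'$ depends only on $b$.
\end{theorem}
See Appendix \ref{Pflead} for the proof.

\subsection{Discussion}
The argument in \cite{qian} compares both the true and the centralized covariance with the Riccati matrix computed by the node, and adds the two distances. Appendix \ref{Pflead} shows that $\bar X_i-\bar P=-\Lambda(\bar P(S_i-J)\bar P)+O(\|V_i\|)$. Each distance is thus in general of first order in the fusion error. The first-order terms cancel in the true gap, and the triangle inequality loses this cancellation.

One may ask whether a better local update would reduce the order again. For time-invariant sensors, define the \emph{overlap graph} on all $N$ nodes by joining $j$ and $l$ when $C_jJ^\dagger C_l^T\ne0$. For example, it is complete when all nodes have the same nonzero observation matrix.

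\begin{theorem}\label{thmany}
Let the sensors be time-invariant, with a connected overlap graph. There is $c_0>0$, depending only on $b$ and the sensors, such that for all $i$, $k$, $L$ and every estimator $\check x$ that is a function of $\zeta_{i,1},\dots,\zeta_{i,k}$ and of the weight matrices up to time $k$,
$$
\E\big\{\|x_k-\check x\|^2\,\big|\,\cF_k\big\}-\tr\bar P_k\ge c_0\,\phi_{i,k}.
$$
\end{theorem}
See Appendix \ref{Pfany} for the proof.

This covers the update with the exact covariance of the fused measurement studied in \cite{yang}. Under the hypotheses of Theorems \ref{thmrate} and \ref{thmany}, that update can lower the constant, but its order in $L$ is that of CMDF.

\section{Examples}\label{sec4}
\textit{Sensor placement changes the rate.} Take a path of three nodes where only the middle node senses, with
$$
\cL=\begin{pmatrix}1-a&a&0\\a&1-2a&a\\0&a&1-a\end{pmatrix},\qquad 0<a<\tfrac12 .
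$$
Then $\lambda=1-a$, whereas $(w_{i2}-1)_{i=1}^3=(1-3a)^L(-1,2,-1)$. Hence $\varrho=(1-3a)^2<\lambda^2$. Minimizing $\lambda$ drives $a$ to $1/2$ and $\varrho$ to $1/4$. The choice $a=1/3$ gives zero gap already at $L=1<d$. So the fastest averaging weights need not be the best filtering weights.

\textit{The mean network does not determine the rate.} Let $N\ge3$, and let one uniformly chosen pair of nodes average its values at each step \cite{boyd}. Then $B^TB=B$ and $\E B=\mu(I-\frac1N\one\one^T)$ with $\mu=\frac{N-2}{N-1}$. It follows that $\tr\cT^LZ=\mu^L(1-\frac1N)\tr Z$, so $\varrho=\mu$. On the fixed network with weight matrix $\E\cL$, the rate is $\mu^2$.

\textit{The threshold $\eta$ cannot be removed.} Take $N=2$, a scalar target with $A=a$, and $Q=R_1=R_2=C_1=1$, $C_2=0$. Let $\cL=I$ with probability $p$, and $\cL=\frac12\one\one^T$ otherwise. Node 2 then runs a Kalman filter with intermittent observations \cite{sinopoli}, with loss probability $\epsilon_2=p^L$. Here $X_k$ is the true predicted variance, and $\E X_{k+1}\ge a^2p^L\,\E X_k+1$. The expected gap is therefore unbounded when $\epsilon_2\ge a^{-2}$.

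\section{Conclusion}\label{sec5}
The performance gap of CMDF has been bounded above and below by a chi-square index of the fusion weights, with constants that do not depend on the network. For time-invariant sensors on fixed or i.i.d.\ networks, this gives the exact order of the gap in the number of fusion steps. The constants in Theorem \ref{thmmain} have not been optimized, and its lower bound is a statement about time averages. The best threshold $\eta$ and the leading coefficient on random networks remain open.

\appendix

\section{Proof of Theorem \ref{thmmain}(i)}\label{Pflower}
The facts collected first are used in all the appendices. Time indices are omitted when they all equal $k$. Let $\kappa=1-b^{-2}$. Assumption \ref{as2} gives, for $k\ge1$,
\begin{equation}\label{basic}
\begin{gathered}
b^{-1}I\le P\le bI,\qquad (2b)^{-1}I\le\bar P\le bI,\qquad X\ge b^{-1}I,\qquad \|H\|\le\sqrt b,\\
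b^{-2}P_{k+1}\le Q_k\le bI,\qquad A_k\bar P_kA_k^T\le\kappa P_{k+1}.
\end{gathered}
\end{equation}
The definitions give $\sqrt\phi=\|(I+S)^{-1}H^T(W-I)\|$ and
\begin{align}
X_{k+1}-P_{k+1}&=A_k(\bar X_k-\bar P_k)A_k^T,\label{pred}\\
\bar XX^{-1}&=I-(K+E)H=\bar PP^{-1}-EH,\label{loop}\\
E&=\bar XH^T(W-I)+(\bar X-\bar P)H^T.\label{gain}
\end{align}
Let $g_k=\|E_k\|$. Lemma \ref{lmgap} and $\Sigma_k\ge I$ show that $g_k^2\le\|G_k\|$. It remains to prove that the two terms in \eqref{gain} cannot cancel persistently.

\textit{Step 1: the gain error controls the Riccati error.} Define
$$
u=\|P^{-1/2}XP^{-1/2}-I\|,\qquad \bar u=\|\bar P^{-1/2}\bar X\bar P^{-1/2}-I\|,\qquad f=\frac{u^2}{1+u^2}.
$$
Then $u_1=0$, and $u_{k+1}\le\kappa\bar u_k$ by \eqref{basic} and \eqref{pred}. Multiplying \eqref{loop} by $P^{1/2}\bar P^{-1}$ on the left and by $XP^{-1/2}$ on the right gives
$$
P^{1/2}(\bar P^{-1}\bar X)P^{-1/2}=P^{-1/2}XP^{-1/2}-\big(P^{1/2}\bar P^{-1}EHP^{1/2}\big)P^{-1/2}XP^{-1/2}.
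$$
The left side is similar to $\bar P^{-1/2}\bar X\bar P^{-1/2}$. The last term has norm at most $2b^{5/2}g(1+u)$. By Lemma \ref{lmbf},
\begin{equation}\label{ubar}
\bar u\le u+2b^{5/2}g(1+u).
\end{equation}
Use $(\kappa u+y)^2\le\kappa u^2+y^2/(1-\kappa)$ and $(1+u)^2\le2(1+u^2)$ to obtain
$$
u_{k+1}^2\le\kappa u_k^2+8b^7g_k^2(1+u_k^2).
$$
Add $1$, divide by $1+u_k^2$ and apply $\log y\le y-1$. This yields
$$
\log(1+u_{k+1}^2)-\log(1+u_k^2)\le-b^{-2}f_k+8b^7g_k^2 .
$$
The left side telescopes to a non-negative number, because $u_1=0$. Hence
\begin{equation}\label{sumf}
\sum_{k=1}^\tau f_k\le8b^9\sum_{k=1}^\tau g_k^2 .
\end{equation}

\textit{Step 2: the two errors control the index.} One has
$$
H^T(W-I)=\bar X^{-1}\big(E-(\bar X-\bar P)H^T\big)=\bar X^{-1}(E+K)-H^T .
$$
Moreover, $\|(I+S)^{-1}\bar X^{-1}\|\le\|X^{-1}\|+\|(I+S)^{-1}S\|\le b+1$, while $\|\bar X-\bar P\|\le b\bar u$ and $\|K\|\le b^{3/2}$. The two expressions together give
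$$
\sqrt\phi\le(b+1)\big(g+b^{3/2}\min\{\bar u,2\}\big).
$$
If $u\le1$, then $u\le\sqrt{2f}$, and \eqref{ubar} gives $\bar u\le\sqrt{2f}+4b^{5/2}g$. If $u>1$, then $f>1/2$ and $2\le3\sqrt f$. In both cases,
$$
\sqrt\phi\le(b+1)\big((1+4b^4)g+3b^{3/2}\sqrt f\big).
$$
By Minkowski's inequality, \eqref{sumf} and $b\ge2$,
$$
\Big(\sum_{k=1}^\tau\phi_k\Big)^{1/2}\le(b+1)(1+4b^4+9b^6)\Big(\sum_{k=1}^\tau g_k^2\Big)^{1/2}\le17b^7\Big(\sum_{k=1}^\tau\|G_k\|\Big)^{1/2}.
$$
Squaring proves the claim. \hfill$\square$

\section{Proof of Theorem \ref{thmmain}(ii)}\label{Pfupper}
Here $c$ denotes a constant that depends only on $b$ and may change from line to line. Let $r_k$ be the least $r\ge0$ with
$$
(1+r)^{-1}P_k\le X_k\le(1+r)P_k .
$$
It is $\cF_{k-1}$-measurable, and $r_1=0$. Measuring Riccati errors by ratios follows the contraction approach of Bougerol \cite{bougerol}. The weights are bounded, so all variables below are bounded for each fixed $k$.

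\textit{Step 1: moments of $r_k$.} Let $D=S-J=H^T(W-I)H$. Then $\|(I+S)^{-1}D\|\le\sqrt{b\phi}$, so $\|D\|\le\sqrt{b\phi}\,(1+b+\|D\|)$. Consequently,
\begin{equation}\label{small}
b\phi\le\tfrac14\quad\Longrightarrow\quad\|I+S\|\le3b\quad\text{and}\quad\|D\|\le3b^{3/2}\sqrt\phi .
\end{equation}
Put $t=3b^{5/2}\sqrt\phi$ and $\gamma=1-b^{-4}$.

Suppose first that $t\le1/(2b^2)$. Then \eqref{small} applies and gives $\pm D\le t\bar P^{-1}$, that is,
$$
(1-t)\bar P^{-1}\le P^{-1}+S\le(1+t)\bar P^{-1}.
$$
Since $S\ge0$, the matrix $\bar X^{-1}=X^{-1}+S$ lies between $(1+r)^{-1}(P^{-1}+S)$ and $(1+r)(P^{-1}+S)$. Hence
$$
(1+\bar r)^{-1}\bar P\le\bar X\le(1+\bar r)\bar P,\qquad \bar r=(1+r)(1+2t)-1 .
$$
By \eqref{basic} and \eqref{pred},
$$
\frac{P_{k+1}}{1+\kappa\bar r}\le\Big(1-\frac{\kappa\bar r}{1+\bar r}\Big)P_{k+1}\le X_{k+1}\le(1+\kappa\bar r)P_{k+1}.
$$
Thus $r_{k+1}\le\kappa\bar r\le\gamma r_k+2t$. For $2\le p\le7$, convexity and $t^p\le t^2$ now give $r_{k+1}^p\le\gamma r_k^p+c\phi_k$.

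For any value of $t$, one has $b^{-2}P_{k+1}\le X_{k+1}\le A_kX_kA_k^T+Q_k\le2b^4(1+r_k)P_{k+1}$. Therefore
\begin{equation}\label{crude}
1+r_{k+1}\le2b^4(1+r_k).
\end{equation}
If $t>1/(2b^2)$, then $1\le c\phi_k$, and \eqref{crude} gives $r_{k+1}^p\le c\phi_k(1+r_k^p)$. So there is $c_1$, depending only on $b$, such that in all cases
$$
r_{k+1}^p\le\gamma r_k^p+c_1\phi_k(1+r_k^p),\qquad2\le p\le7 .
$$
Choose $\eta=\min\{(1-\gamma)/(2c_1),\,1/(4b)\}$. The hypothesis of the theorem then gives
$$
\E\{r_{k+1}^p\mid\cF_{k-1}\}\le\tfrac{1+\gamma}2\,r_k^p+c_1\epsilon .
$$
Iterating from $r_1=0$ yields
\begin{equation}\label{moment}
\E r_k^p\le c\epsilon,\qquad2\le p\le7 .
\end{equation}
Iterating from time $s+1$ yields $\E\{r_m^3\mid\cF_s\}\le r_{s+1}^3+1$ for $m>s$. With \eqref{crude}, this gives
\begin{equation}\label{cond}
\E\{(1+r_m)^3\mid\cF_s\}\le c(1+r_s)^3,\qquad m\ge s\ge1 .
\end{equation}

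\textit{Step 2: decay of the transition matrices.} Let $U_m=A_m\bar X_mX_m^{-1}$. For $k>s$,
$$
\Phi_{k,s}=\bar X_kX_k^{-1}U_{k-1}\cdots U_{s+1}A_s .
$$
Since $\bar XX^{-1}\bar X\le\bar X\le X\le b(1+r)I$, one has
$$
U_mX_mU_m^T\le X_{m+1}-Q_m\le\Big(1-\frac1{b^2(1+r_{m+1})}\Big)X_{m+1}.
$$
Starting from $A_sA_s^T\le b^3X_{s+1}$ and applying these inequalities in turn gives
$$
\|\Phi_{k,s}\|^2\le b^4(1+r_k)\exp\Big(-b^{-2}\sum_{m=s+2}^k\frac1{1+r_m}\Big).
$$
Suppose $\ell=k-s-1\ge1$. The bound $e^{-y}\le y^{-2}$ and Jensen's inequality for $y\mapsto y^{-2}$ give
$$
\|\Phi_{k,s}\|^2\le\frac{b^8}{\ell^3}\sum_{m=s+2}^k(1+r_k)(1+r_m)^2\le\frac{b^8}{\ell^3}\sum_{m=s+2}^k\big((1+r_k)^3+(1+r_m)^3\big).
$$
By \eqref{cond},
\begin{equation}\label{decay}
\E\{\|\Phi_{k,s}\|^2\mid\cF_s\}\le\frac{c(1+r_s)^3}{(k-s+1)^2}.
\end{equation}
This bound is trivial for $k=s$. For $k=s+1$ it follows from $\|\Phi_{s+1,s}\|^2\le b^4(1+r_{s+1})$ and \eqref{crude}.

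\textit{Step 3: the gain error.} Insert
\begin{equation}\label{resolvent}
\bar X-\bar P=\bar X(P^{-1}-X^{-1}-D)\bar P
\end{equation}
into \eqref{gain}, and use $I-H\bar PH^T=\Sigma^{-1}$. The result is
$$
E=\bar XH^T(W-I)\Sigma^{-1}+\bar X(P^{-1}-X^{-1})\bar PH^T .
$$
Here $\|\Sigma^{-1}\|\le1$ and $\|P^{-1}-X^{-1}\|\le br$. Also, $\bar X(I+S)=\bar X+I-\bar XX^{-1}$ has norm at most $c(1+r)$. Hence
\begin{equation}\label{Ebound}
\|E\|\le c(1+r)(\sqrt\phi+r).
\end{equation}
The matrix $E_s$ is $\cF_s$-measurable, and $\|\Sigma_s\|\le1+b^2$. Lemma \ref{lmgap}, \eqref{decay} and \eqref{Ebound} give
$$
\E\|G_k\|\le c\sum_{s=1}^k\frac{\E\{(1+r_s)^5(\phi_s+r_s^2)\}}{(k-s+1)^2}.
$$
Conditioning on $\cF_{s-1}$ and using \eqref{moment}, one has $\E\{(1+r_s)^5\phi_s\}\le\epsilon\,\E(1+r_s)^5\le c\epsilon$. Likewise, $\E\{(1+r_s)^5r_s^2\}\le c\,\E\{r_s^2+r_s^7\}\le c\epsilon$. Summing over $s$ completes the proof. \hfill$\square$

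\section{Proof of Theorem \ref{thmrate}}\label{Pfrate}
Let $\Xi=\cL_{1,L}\cdots\cL_{1,1}-\frac1N\one\one^T$. By double stochasticity, $\Xi$ is a product of $L$ independent copies of $B$. Hence $\cT^LY=\E\{\Xi Y\Xi^T\}$ for every $Y$. Since $w_{ij,1}-1=N\Xi_{ij}$,
$$
\sum_i\E\tr V_{i,1}=N^2\tr\cT^LZ .
$$
From $\|S_{i,1}\|\le Nb$ one obtains
$$
\frac{\tr V_{i,1}}{n(1+Nb)^2}\le\phi_{i,1}\le\tr V_{i,1}.
$$
As $\cT^LZ\ge0$, Lemma \ref{lmgrowth} gives
$$
\max_i\epsilon_i\asymp\tr\cT^LZ\asymp\|\cT^LZ\|\asymp L^{\nu-1}\varrho^L .
$$

The matrix $\E\{\cL^T\cL\}$ is positive semi-definite and doubly stochastic. It is irreducible because $[\cL^T\cL]_{ij}\ge\cL_{ii}\cL_{ij}$. Its eigenvalue $1$ is therefore simple, and $\E\{B^TB\}=\E\{\cL^T\cL\}-\frac1N\one\one^T\le\mu I$ for some $\mu<1$. Thus $\tr\cT(Y)\le\mu\tr Y$ for $Y\ge0$, which shows $\varrho<1$. Corollary \ref{coriid} then applies to all nodes for large $L$, and gives the stated order.

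The matrix of $\cT$ is $\E\{B\otimes B\}$, so $\varrho\le\rho(\cT)=\rho(\E\{B\otimes B\})$. If every node senses, then $Z>0$, and for every $Y$,
$$
\|\cT^LY\|\le\|Y\|\,\E\|\Xi\|_F^2\le\|Y\|\,\|Z^{-1}\|\tr\cT^LZ .
$$
Gelfand's formula now gives $\rho(\cT)\le\varrho$. On a fixed network $\rho(B\otimes B)=\lambda^2$. If also $Z>0$ and $\lambda>0$, the Jordan form of $B$ gives $\tr\cT^LZ\asymp\|B^L\|_F^2\asymp L^{2h-2}\lambda^{2L}$. \hfill$\square$

\section{Proof of Theorem \ref{thmlead}}\label{Pflead}
Put $\epsilon=\|V\|$. Since $\phi\le\epsilon\le\eta$, the estimates of Appendix \ref{Pfupper} hold, and they are now deterministic. Constants in $O(\cdot)$ depend only on $b$.

Suppose $Ax=\mu x$ and $Sx=0$ for some $x\ne0$. Then $F_kx=(I-\bar X_kS)Ax=\mu x$ for all $k$, and \eqref{decay} forces $|\mu|<1$. Thus $(A,W^{1/2}H)$ is detectable, and hence so is $(A,H)$. For a detectable pair with $Q>0$, the Riccati recursion converges from every positive semi-definite initial value \cite{anderson}. So $P_k$, $\bar P_k$, $X_k$, $F_k$ and $E_k$ converge. By \eqref{decay} and dominated convergence in Lemma \ref{lmgap}, $G_k$ converges too, and
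\begin{equation}\label{lyap}
G=FGF^T+E\Sigma E^T .
\end{equation}
By \eqref{small}, $\phi\ge\epsilon/(9b^2)$. The two bounds on $\|G\|$ now follow from Theorem \ref{thmmain}.

Let $Y=\bar X-\bar P$. By \eqref{small}, \eqref{moment}, \eqref{resolvent} and \eqref{Ebound}, the matrices $D$, $Y$ and $E$ are $O(\sqrt\epsilon)$. By \eqref{loop}, so is $F-F_c=-EHA$. From \eqref{basic}, $F_c\bar PF_c^T\le\kappa\bar PP^{-1}\bar P\le\kappa\bar P$, so $\|F_c^m\|^2\le2b^2\kappa^m$ and $\Lambda$ has norm $O(1)$.

By \eqref{pred}, $P^{-1}-X^{-1}=X^{-1}AYA^TP^{-1}$. Equation \eqref{resolvent} becomes
$$
Y=FYF_c^T-\bar XD\bar P=F_cYF_c^T-\bar PD\bar P+O(\epsilon).
$$
Therefore $Y=-\Lambda(\bar PD\bar P)+O(\epsilon)$, and \eqref{gain} gives $E=\Gamma+O(\epsilon)$. Since $G=O(\epsilon)$, equation \eqref{lyap} reads
$$
G=F_cGF_c^T+\Gamma\Sigma\Gamma^T+O(\epsilon^{3/2}).
$$
Solving this equation with $\Lambda$ proves the expansion. \hfill$\square$

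\section{Proof of Theorem \ref{thmany}}\label{Pfany}
Condition on the network. Let $\Theta=HJ^\dagger H^T$ and $\Theta'$ be the orthogonal projectors onto the ranges of $H$ and $W_kH$. Observing $\zeta_k=(W_kH)^Tz_k$ is equivalent to observing $\Theta'z_k$. This observation has information matrix $J-Y$, where $Y=H^T(I-\Theta')H$.

The best estimator is the Kalman filter for these observations. Its predicted covariance is at least $P_k$, because the fused measurements are functions of the original ones. Its filtered covariance is therefore at least
$$
(\bar P_k^{-1}-Y)^{-1}\ge\bar P_k+\bar P_kY\bar P_k .
$$
By \eqref{basic}, the excess mean square error is at least $\tr Y/(4b^2)$.

Let $\sigma$ be the smallest positive eigenvalue of $J$. Since $HH^T\ge\sigma\Theta$ and $\tr\Theta'\le\tr\Theta$,
$$
\tr Y\ge\sigma(\tr\Theta-\tr\Theta\Theta')\ge\sigma\|(I-\Theta)\Theta'\|_F^2 .
$$
Also $W\Theta=\Theta'W\Theta$ and $\|W\|\le N$. Hence
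$$
2N^2\|(I-\Theta)\Theta'\|_F^2\ge2\|(I-\Theta)W\Theta\|_F^2=\|W\Theta-\Theta W\|_F^2=\sum_{j,l}(w_{ij}-w_{il})^2\|\Theta_{jl}\|_F^2 ,
$$
where $\Theta_{jl}=R_j^{-1/2}C_jJ^\dagger C_l^TR_l^{-1/2}$. The last sum is a weighted Laplacian form of the overlap graph. This graph is connected and $\sum_j(w_{ij}-1)=0$, so the sum is at least $c'\sum_j(w_{ij}-1)^2$, with $c'>0$ depending only on the sensors. Finally, $\phi\le\|V\|\le b\sum_j(w_{ij}-1)^2$. The theorem follows with $c_0=\sigma c'/(8N^2b^3)$. \hfill$\square$

\end{document}
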